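# Orthogonality, singular regions and plateaus in multiple-output two-layer perceptrons of arbitrary width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshida, Karakida, Okada and Amari proved that a two-layer perceptron with two hidden units and several outputs keeps its hidden units orthogonal if it is initialized orthogonally, and thereby avoids the singular region. We treat any number $K$ of hidden units. If the teacher has independent first-layer vectors and an output matrix of rank at least $K$, then almost no trajectory of gradient flow converges to a point where two hidden units coincide. No orthogonality is needed for this. We then extend exact conservation of orthogonality to families of unbounded width, and determine which of their members reach zero loss. For $K\ge3$ exact conservation fails for almost every orthogonal initialization. Nevertheless, for the error-function activation, a random orthogonal initialization stays nearly orthogonal under gradient flow for a time of order $(K/\log K)^3$, with high probability. During this time the loss lies on a plateau, whose height and power-law correction we compute. Orthogonal initialization thus keeps wide networks from merging their units over this period, but does not free them from plateaus.

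Keywords: neural network, plateau, singular region, orthogonal initialization, order parameters

## 1. Introduction

The loss of a neural network often stalls for a long time before it falls again. Statistical mechanics traced these plateaus to the permutation symmetry of hidden units [1, 2]. Later work connected them with singular regions, where a network computes the same function as a narrower one. With a single output, such a region can attract a set of initial weights of positive measure [3, 4].

Amari *et al* suggested that several outputs weaken this attraction [5]. Yoshida *et al* derived the order parameter equations for multiple outputs and proved the following proposition [6]. For two hidden units and an odd activation, an orthogonally initialized student learning an orthogonal teacher stays orthogonal forever. Their evidence for convergence, and for wider networks, was numerical.

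Fukumizu *et al* showed that duplicating a unit at a minimum of a multiple-output network gives a saddle, under hypotheses on two blocks of the Hessian [7] (see also [8]). These hypotheses must be checked at each stationary point. Milanesio *et al* analyzed the multiple-output equations near the optimum, and observed numerically that extra outputs help to reach it [9]. Orthogonal initialization is well understood for linear networks [10]. For wide nonlinear networks with one output, a stage in which only the linear part of the target is learned appears in [11, 12], and Zhou *et al* estimate the time of specialization when the second layer is fixed [13]. We know of no result on the persistence of orthogonality in the model of [6] beyond two hidden units.

We give three results. First, we prove that the singular region is almost never a limit of learning, at any width, under rank conditions on the teacher alone. Second, we extend the proposition of [6] to wide networks and add a necessary and sufficient condition for convergence to zero loss. Third, for a random orthogonal initialization, we prove that orthogonality persists approximately for a time nearly cubic in the width, and that a plateau lasts at least as long.

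## 2. Model

The input $\boldsymbol\xi\in\mathbb R^N$ is standard Gaussian, and $\langle\cdot\rangle$ is the average over it. The student and teacher outputs are

$$\boldsymbol s=\sum_{i=1}^K\boldsymbol w_i\,g(x_i),\qquad \boldsymbol s^*=\sum_{n=1}^M\boldsymbol v_n\,g(y_n),$$

where $x_i=\boldsymbol J_i\cdot\boldsymbol\xi$, $y_n=\boldsymbol B_n\cdot\boldsymbol\xi$ and $\boldsymbol w_i,\boldsymbol v_n\in\mathbb R^O$. We assume $K\ge2$. The generalization loss is $\varepsilon_g=\frac12\langle|\boldsymbol s-\boldsymbol s^*|^2\rangle$. As in [6], the order parameters are

$$Q_{ij}=\boldsymbol J_i\cdot\boldsymbol J_j,\quad R_{in}=\boldsymbol J_i\cdot\boldsymbol B_n,\quad T_{nm}=\boldsymbol B_n\cdot\boldsymbol B_m,$$
$$D_{ij}=\boldsymbol w_i\cdot\boldsymbol w_j,\quad E_{in}=\boldsymbol w_i\cdot\boldsymbol v_n,\quad F_{nm}=\boldsymbol v_n\cdot\boldsymbol v_m.$$

The *erf activation* is $g(x)=\operatorname{erf}(x/\sqrt2)$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\circ$ for the entrywise product, and $f[A]$ for entrywise application of a function $f$.

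## 3. Dynamics of order parameters

Both layers are trained by online stochastic gradient descent with rate $\eta/N$. Let $\tau$ be $\eta/N$ times the number of steps. Put

$$e_i=\sum_nE_{in}g(y_n)-\sum_jD_{ij}g(x_j),\qquad \delta_i=g'(x_i)e_i .$$

The equations of [6] for $N\to\infty$ read

$$\begin{aligned}
\frac{dQ_{ij}}{d\tau}&=\langle\delta_ix_j+\delta_jx_i\rangle+\eta\langle\delta_i\delta_j\rangle,\qquad \frac{dR_{in}}{d\tau}=\langle\delta_iy_n\rangle,\\
\frac{dD_{ij}}{d\tau}&=\langle e_ig(x_j)+e_jg(x_i)\rangle,\\
\frac{dE_{in}}{d\tau}&=\sum_mF_{mn}\langle g(x_i)g(y_m)\rangle-\sum_jE_{jn}\langle g(x_i)g(x_j)\rangle .
\end{aligned}\tag{1}$$

The case $\eta=0$ is the limit of small learning rate. It describes the gradient flow of $\varepsilon_g$ exactly, also at finite $N$. By *orthogonal initialization* we mean $K=M$ and

$$Q=T=D=F=I,\qquad R=0,\qquad E=U\in\mathbb O(K).\tag{2}$$

The proof in [6] uses this condition with $K=2$.

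For the erf activation, $\eta=0$ and (2), we use a matrix form of the flow. Put $f=\arcsin$, $h(x)=f(x)-x$, $b=1/\sqrt2$ and $\boldsymbol u_i=\boldsymbol J_i/\sqrt{1+Q_{ii}}$. By [1],

$$\langle g(x_i)g(x_j)\rangle=\tfrac2\pi f(\boldsymbol u_i\cdot\boldsymbol u_j),\qquad \langle g(x_i)g(y_n)\rangle=\tfrac2\pi f(b\,\boldsymbol u_i\cdot\boldsymbol B_n).\tag{3}$$

We may take $N=2K$ and $O=K$, with $\boldsymbol v_n$ the coordinate vectors and $\boldsymbol B_n$ the rows of $B=(I\ \ 0)$. Let $Y$ have rows $\boldsymbol u_i$, starting from $Y=(0\ \ bI)$. Define

$$G=YY^T,\quad X=YB^T,\quad P=bB-E^TY,\quad \Phi=h[bX],\quad \Psi=bE\circ h'[bX].$$

Then $D=EE^T$ and

$$\tfrac\pi2\varepsilon_g=\tfrac12\|P\|_F^2+\tfrac12\operatorname{tr}(Dh[G])-\operatorname{tr}(E^T\Phi)+\tfrac K2h(b^2).\tag{4}$$

A dot denotes differentiation in $t=2\tau/\pi$. The flow is

$$\dot E=YP^T-h[G]E+\Phi,\qquad \dot Y=\mathcal M\big(EP-(D\circ h'[G])Y+\Psi B\big).\tag{5}$$

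Here $\mathcal M$ multiplies row $i$ by $(\partial\boldsymbol u_i/\partial\boldsymbol J_i)^2=(1-|\boldsymbol u_i|^2)(I-\boldsymbol u_i\boldsymbol u_i^T)^2$. With $\Gamma=I\circ G$, this means

$$\mathcal M(A)=(I-\Gamma)\big\{A-(2I-\Gamma)\big(I\circ(AY^T)\big)Y\big\}.\tag{6}$$

## 4. Singular regions and plateaus

Let $\mathcal R_1$ be the set of weights with $\boldsymbol J_i=\boldsymbol J_j$ for some $i\ne j$. This is the region that the proposition of [6] excludes. For odd $g$, let $\mathcal R$ be the larger set on which $\boldsymbol J_i=\pm\boldsymbol J_j$ for some $i\neq j$, or some $\boldsymbol J_i$ or $\boldsymbol w_i$ vanishes. A *strict saddle* is a stationary point whose Hessian has a negative eigenvalue.

**Theorem 1.** *Suppose that $\boldsymbol B_1,\dots,\boldsymbol B_M$ are linearly independent and that $\boldsymbol v_1,\dots,\boldsymbol v_M$ span a space of dimension at least $K$. Let $g\in C^2$ have $g'>0$, with $g'$ and $g''$ bounded.*

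*(a) Every stationary point of $\varepsilon_g$ in $\mathcal R_1$ is a strict saddle. The initial weights from which gradient flow converges to a point of $\mathcal R_1$ form a Lebesgue null set.*

*(b) For the erf activation the same holds for $\mathcal R$. Moreover, for almost all initial weights, either the norm of the weights tends to infinity, or the flow converges and its whole trajectory has positive distance from $\mathcal R$.*

The proof is in appendix A. Part (a) covers tanh, the logistic function and softplus. For $K\le M\le N$ and $O\ge K$, almost every teacher satisfies the hypotheses.

The proof uses the mixed block of the Hessian identified in [7]. What is new is that a rank count forces this block to be nonzero throughout the singular region. Weights that escape to infinity are a separate phenomenon [14], which the theorem does not exclude.

## 5. Cases of exact orthogonality

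Write $U_i$ for row $i$ of $U$. We say that $U$ has the *quarter-turn property* if for each $i\ne j$ there is a signed permutation matrix $\Sigma_{ij}$ with

$$U_i\Sigma_{ij}=U_j,\qquad U_j\Sigma_{ij}=-U_i.\tag{7}$$

Equivalently, the multiset of planar points $\pm(U_{in},U_{jn})$, $1\le n\le K$, is invariant under rotation by $\pi/2$. Examples are:

- Every matrix in $\mathbb O(2)$, and every normalized Hadamard matrix.
- $U=\cos\phi\,I+\sin\phi\,A/\sqrt{K-1}$ for any $\phi$, where $A$ is skew-symmetric, has off-diagonal entries $\pm1$, and satisfies $AA^T=(K-1)I$. Paley's construction gives such an $A$ whenever $K-1$ is a prime congruent to 3 modulo 4.

In the last example, columns $i$ and $j$ give points that are quarter turns of each other, up to sign. The other columns divide equally between the two diagonals of the plane.

**Theorem 2.** *Consider (1) with the initial condition (2).*

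*(a) Let $g$ be odd and $\eta\ge0$, and suppose that the right sides of (1) are Lipschitz near the trajectory. If $U$ has the quarter-turn property, then $Q$ and $D$ are multiples of $I$ at all times.*

*(b) Take the erf activation and $\eta=0$, and let $U$ have the quarter-turn property. Then the order parameters converge, and $\varepsilon_g\to0$ if and only if $\max_n|U_{1n}|$ is attained at a single index. In that case $\varepsilon_g$ decays exponentially, and it still does so for all sufficiently small $\eta>0$ and all sufficiently close initial states of the student.*

*(c) Take the erf activation, $\eta=0$ and $K\ge3$. For Haar-almost every $U$, we have $\boldsymbol w_1\cdot\boldsymbol w_2\ne0$ for all small $\tau>0$.*

The proof is in appendix B, which also shows that the Lipschitz assumption is automatic when $g\in C^2$ has bounded $g'$ and $g''$. The proposition of [6] is the case $K=2$ of (a). We apply its quarter-turn symmetry to each pair of units separately, so no symmetry of the whole network is required.

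For $K=2$ and a rotation by $\phi$, part (b) gives zero loss exactly when $\phi\notin\pi/4+(\pi/2)\mathbb Z$. This accounts for the exceptional angle seen numerically in [6]. For the second family with $K\ge4$, the condition is $|\cos\phi|>K^{-1/2}$.

## 6. Cases of random orthogonal second layers

By theorem 2(c), only approximate orthogonality can hold for a typical initialization of a wider network. It holds in operator norm and for a long time. Put

$$\varepsilon_*=\frac16-\frac1{2\pi},\qquad \lambda(\tau)=\Big(\frac{\tau}{2\pi}\Big)^{1/3}.$$

The loss of the best linear approximation to the teacher is $K\varepsilon_*$.

**Theorem 3.** *Take the erf activation, $\eta=0$, and (2) with $U$ Haar distributed. For every $\epsilon\in(0,1)$ there are $c,\tau_0,K_0>0$ such that, for $K\ge K_0$, the following hold with probability at least $1-1/K$.*

*(a) For all $0\le\tau\le c(K/\log K)^3$, the matrices $Q$ and $D$ have condition number at most $1+\epsilon$. Also $|R_{in}|\le C\sqrt{Q_{ii}\log K/K}$ for all $i,n$, with an absolute constant $C$.*

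*(b) For all $\tau_0\le\tau\le c(K/\log K)^3$,*

$$\|D/\lambda-I\|\le\epsilon,\qquad \|2\lambda Q-I\|\le\epsilon,\qquad \Big|48\pi\lambda^2\Big(\frac{\varepsilon_g}K-\varepsilon_*\Big)-1\Big|\le\epsilon .$$

The proof is in appendix C. Part (a) bounds every normalized overlap between different student units by $\epsilon$, in both layers. The weights nevertheless move far: $\|D\|$ grows to order $K/\log K$.

Part (b) describes a plateau. The student fits the linear part of the teacher, and suppresses its own nonlinearity by shrinking its first layer and enlarging its second. Neither indicator of singularity used in [6] detects this, since the overlaps stay small and $\min_i|\boldsymbol w_i|$ grows.

## 7. Conclusion

An output matrix of sufficient rank prevents convergence to coinciding hidden units at every width, for almost all initial weights. Exact orthogonality survives on the quarter-turn families, where we have decided when learning succeeds. For random orthogonal initializations it survives approximately, together with a plateau of length at least of order $(K/\log K)^3$.

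We have not proved a matching upper bound on this length, nor convergence to zero loss from a generic initialization when $K\ge3$. Theorem 3 takes the limit of small learning rate at fixed $K$. A fixed positive $\eta$ may change the time scale.

## Appendix A. Proof of theorem 1

Relabel the units so that the singularity involves unit 1, or units 1 and 2. Define the $O\times N$ matrix

$$\mathcal C=\langle(\boldsymbol s^*-\boldsymbol s)\,g'(x_1)\,\boldsymbol\xi^T\rangle .$$

**Lemma A.1.** *If $\boldsymbol J_1,\dots,\boldsymbol J_K$ are linearly dependent, then $\mathcal C\ne0$. For the erf activation, $\boldsymbol w_1=0$ also implies $\mathcal C\neq0$.*

*Proof.* Gaussian integration by parts gives

$$\mathcal C=\sum_n\langle g'(x_1)g'(y_n)\rangle\boldsymbol v_n\boldsymbol B_n^T-\sum_j\langle g'(x_1)g'(x_j)\rangle\boldsymbol w_j\boldsymbol J_j^T+\boldsymbol p\boldsymbol J_1^T,$$

where $\boldsymbol p=\langle(\boldsymbol s^*-\boldsymbol s)g''(x_1)\rangle$. The coefficients of the first sum are positive and the $\boldsymbol B_n$ are independent, so this sum has rank at least $K$. The rows of the remaining terms lie in the span of the $\boldsymbol J_j$. If that span has dimension less than $K$, they cannot cancel the first sum.

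For erf, $g''(x)=-xg'(x)$, so $\boldsymbol p=-\mathcal C\boldsymbol J_1$. Thus $\mathcal C=0$ would make the two sums equal. When $\boldsymbol w_1=0$, the second has rank at most $K-1$. ∎

*Proof of theorem 1.* Choose $\boldsymbol a,\boldsymbol z$ with $\boldsymbol a^T\mathcal C\boldsymbol z\ne0$, and consider two directions in weight space. The first changes $\boldsymbol J_1$ by $\boldsymbol z$. The second changes $\boldsymbol w_1$ by $\boldsymbol a$ and, in the case $\boldsymbol J_2=\pm\boldsymbol J_1$, also changes $\boldsymbol w_2$ by $\mp\boldsymbol a$.

The derivative of $\varepsilon_g$ in the first direction is $-\boldsymbol w_1^T\mathcal C\boldsymbol z$. In the cases $\boldsymbol J_2=\pm\boldsymbol J_1$ and $\boldsymbol J_1=0$, the second direction changes neither $\boldsymbol s$ nor $\mathcal C$. In the case $\boldsymbol w_1=0$, the first direction does not change $\boldsymbol s$. In every case the corresponding $2\times2$ Hessian has a zero diagonal entry and off-diagonal entry $-\boldsymbol a^T\mathcal C\boldsymbol z$. Hence it has a negative eigenvalue.

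The passage to null sets is standard [15]. The flow exists for all positive times, because the integral of its squared speed is at most the initial loss. Its time-one map is a local $C^1$ diffeomorphism. By the center-stable manifold theorem [16, theorem III.7], each strict saddle has a neighborhood in which the points whose forward iterates never leave form a null set. Countably many such neighborhoods cover the strict saddles. A trajectory converging to a strict saddle starts in an iterated preimage of one of these null sets, and such preimages are null.

For erf, $\varepsilon_g$ is real analytic. Łojasiewicz's theorem says that a gradient trajectory of a real analytic function either tends to infinity in norm or converges to a stationary point [17]. Finally, $\mathcal R$ is a finite union of linear subspaces of codimension at least two, since $N,O\ge2$. The points whose trajectories meet it in finite time therefore form a null set. A convergent trajectory that avoids the closed set $\mathcal R$, and whose limit also avoids it, has positive distance from it. ∎

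## Appendix B. Proof of theorem 2

*Proof of (a).* Let $\mathcal S$ be the linear space of states in which $Q$ and $D$ are multiples of $I$, and the rows of both $R$ and $E$ satisfy (7) with the given matrices $\Sigma_{ij}$. The initial state lies in $\mathcal S$.

At a state in $\mathcal S$, fix $i\ne j$ and regard $y$ as a row vector. Comparing covariances shows that

$$(x_i,x_j,y)\mapsto(x_j,-x_i,y\Sigma_{ij}^T)$$

preserves the joint law of these variables. As $D$ is diagonal, $e_i$ and $e_j$ depend on no other variables. As $g$ is odd, the substitution sends $(e_i,e_j)$ to $(e_j,-e_i)$ and $(\delta_i,\delta_j)$ to $(\delta_j,-\delta_i)$.

In (1), the derivatives of $Q_{ij}$ and $D_{ij}$ therefore equal their own negatives, and the $i$th and $j$th diagonal derivatives agree. The rows of $dR/d\tau$ satisfy (7). So do those of $dE/d\tau$, because independence of the student fields reduces row $i$ to $\langle g(x_i)g[y]\rangle-\langle g(x_i)^2\rangle E_i$. The vector field is thus tangent to $\mathcal S$. By the Lipschitz assumption and Gronwall's inequality, the distance to $\mathcal S$ stays zero. ∎

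If $g\in C^2$ has bounded $g'$ and $g''$, integration by parts shows that $Z=Q-RR^T$ obeys

$$dZ/d\tau=HZ+ZH^T+\eta\langle\delta\delta^T\rangle,\qquad H_{ik}=\langle\partial\delta_i/\partial x_k\rangle.$$

Hence $Z$, and with it the covariance of $(x,y)$, stays positive definite. Gaussian averages are smooth there, so the Lipschitz assumption holds locally, which suffices.

For (b) we study a single unit. Let $\boldsymbol w\in\mathbb R^m$, $\boldsymbol J=(r_1,\dots,r_m,z)$, $\boldsymbol u=\boldsymbol J/\sqrt{1+|\boldsymbol J|^2}$ and $q=|\boldsymbol u|^2$. Consider gradient flow in $(\boldsymbol w,\boldsymbol J)$ for

$$\ell=\tfrac12|\boldsymbol w|^2f(q)-\sum_{n=1}^mw_nk(u_n),$$

started at $r_n=0$, $z=1$ and a unit vector with $w_1\ge\dots\ge w_m\ge0$.

**Lemma B.1.** *(i) If $k(x)=bx$, then $|\boldsymbol w|\to\infty$.*

*(ii) If $k(x)=f(bx)$, the flow converges. If initially $w_1$ is the only largest entry, then $\boldsymbol w$ and $\boldsymbol J$ tend to the first coordinate vectors. Otherwise $\lim\ell>-\frac12f(b^2)$.*

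*Proof.* The equations are

$$\dot w_n=k(u_n)-f(q)w_n,\qquad \dot r_n=\sqrt{1-q}\,w_nk'(u_n)-\mu r_n,\qquad \dot z=-\mu z,$$

where $\mu=(1-q)\{(1-q)|\boldsymbol w|^2f'(q)+\sum_nw_nu_nk'(u_n)\}$. Each pair $(w_n,r_n)$ solves a linear system with time-dependent, nonnegative off-diagonal coefficients. It therefore stays nonnegative, and $w_1$ stays positive.

Let $\theta_n=w_n(0)/w_1(0)$. For $x\ge0$ we have $k(\theta_nx)\le\theta_nk(x)$ and $k'(\theta_nx)\le k'(x)$. Hence $(\theta_nw_1-w_n,\theta_nr_1-r_n)$ is a supersolution of a system of the same kind, with zero initial data. This gives

$$w_n\le\theta_nw_1,\qquad r_n\le\theta_nr_1,\tag{B.1}$$

with equality by symmetry if $\theta_n=1$. Also $r_1/z$ increases strictly. So there is $c_1>0$ with $u_1^2\ge c_1q$ for $t\ge1$.

No limit can have $\boldsymbol w=0$ or $\boldsymbol u=0$. Indeed, stationarity and $u_1^2\ge c_1q$ would force both to vanish. But near the origin $\dot w_1+\dot r_1\ge\frac b2(w_1+r_1)>0$.

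Put $\chi(x)=xf'(x)/f(x)=1+x^2/3+\cdots$. It increases strictly on $(0,1)$, because $f$ has nonnegative Taylor coefficients and is not a monomial. Define

$$A_0=\sum_nw_nk(u_n),\quad A_1=\sum_nw_nu_nk'(u_n),\quad A_2=|\boldsymbol w|^2f(q),\quad \Lambda(q)=\tfrac12(1-q)^{-2}.$$

Then

$$\tfrac{d}{dt}|\boldsymbol w|^2=2(A_0-A_2),\qquad \dot\Lambda=2(A_1-\chi(q)A_2).\tag{B.2}$$

In case (i), $A_1=A_0$. A stationary point must then have $A_2=0$, and we have excluded such limits. By Łojasiewicz's theorem the weights tend to infinity. Since $\Lambda-|\boldsymbol w|^2$ is nonincreasing, $|\boldsymbol w|\to\infty$.

In case (ii), $A_1=\sum_n\chi(bu_n)w_nk(u_n)$, and the first term of $A_0$ is its largest. Hence there is $q_0\in(0,1)$ such that, for $t\ge1$ and $q\le q_0$,

$$A_1\ge\Big(1+\frac{\chi(bu_1)-1}{m}\Big)A_0\ge\chi(q)A_0 .$$

Here we used that $\chi(bu_1)-1$ is at least of order $q$, while $\chi(q)-1=O(q^2)$. In this range, $\dot\Lambda\ge\chi(q)\frac d{dt}|\boldsymbol w|^2$.

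For $q\ge q_0$, the bounds $A_0\le|\boldsymbol w|\sqrt q$ and $A_2\ge|\boldsymbol w|^2q$ show that $|\boldsymbol w|$ cannot increase while $|\boldsymbol w|^2\ge1/q_0$. Consequently

$$|\boldsymbol w|^2-\int_0^{\min(q,q_0)}\frac{\Lambda'(x)}{\chi(x)}\,dx$$

is nonincreasing whenever $t\geq1$ and $|\boldsymbol w|^2\ge1/q_0$. So $\boldsymbol w$ is bounded. When $q\ge b$, (B.2) and $A_1\le\chi(b)A_0$ show that $\Lambda-\chi(b)|\boldsymbol w|^2$ is nonincreasing. So $\boldsymbol J$ is bounded too, and the flow converges.

At the limit $\mu>0$, so $z=0$. Moreover $w_n=k(u_n)/f(q)$, and $k(u_n)k'(u_n)/u_n$ takes the same value for all nonzero $u_n$. This function increases strictly. By (B.1), $u_n=u_1>0$ if $\theta_n=1$, and $u_n=0$ otherwise.

Let $m_0$ count the indices with $\theta_n=1$. If $m_0=1$, (B.2) gives $\chi(bu_1)=\chi(u_1^2)$. Then $u_1=b$ and $r_1=w_1=1$. If $m_0\ge2$, strict convexity of $k$ and the Cauchy–Schwarz inequality for the series of $f$ give

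$$-2\ell=\frac{m_0k(u_1)^2}{f(q)}<\frac{f(b\sqrt q)^2}{f(q)}\le f(b^2).\qquad∎$$

*Proof of (b).* By (a), $G$ and $D$ are diagonal, so the rows of (5) decouple. Up to signed permutations, every row follows the same flow of lemma B.1(ii), and $\frac\pi2\varepsilon_g=K(\ell+\frac12f(b^2))$. This proves convergence and the criterion. In the successful case the limit is the teacher up to signs and order, because $Q$ remains diagonal.

A null vector $(\boldsymbol a_n,\boldsymbol z_n)_n$ of the Hessian at the teacher satisfies

$$\sum_n\big\{\boldsymbol a_ng(y_n)+\boldsymbol v_ng'(y_n)\,\boldsymbol z_n\cdot\boldsymbol\xi\big\}=0\quad\text{for all }\boldsymbol\xi .$$

Sending $\boldsymbol\xi$ to infinity along rays gives $\sum_n\pm\boldsymbol a_n=0$ for all choices of signs. So every $\boldsymbol a_n$ vanishes, and then so does every $\boldsymbol z_n$. The Hessian is positive definite.

All nearby order parameters are realized by nearby weights with $N=O=2K$. There $\varepsilon_g$ is comparable to the squared distance from the teacher, and $|\nabla\varepsilon_g|^2\ge c\varepsilon_g$. Since $\langle\delta_i^2\rangle\le C\varepsilon_g$ and $\partial\varepsilon_g/\partial Q$ is bounded, (1) gives $d\varepsilon_g/d\tau\le-(c-C\eta)\varepsilon_g$. For small $\eta$, a fixed neighborhood of the teacher is therefore attracted exponentially. By continuous dependence over a finite time, slightly perturbed trajectories enter it. ∎

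*Proof of (c).* Call the solution of (5) with $\Phi=\Psi=0$ the *reference solution*. It is

$$E=wU,\qquad Y=(u_1U\ \ u_2I),\tag{B.3}$$

where $(w,\boldsymbol u)$ is the flow of lemma B.1(i) with $m=1$.

For the true solution $bX=tU/4+O(t^2)$. Hence

$$\Psi=\frac{bt^2}{32}U^{\circ3}+O(t^3),\qquad \Phi=\frac{t^3}{384}U^{\circ3}+O(t^4).$$

Let $\Delta$ denote the difference from the reference solution. Then (5) gives $\Delta Y=\frac{bt^3}{192}U^{\circ3}B+O(t^4)$, and so $\Delta G=O(t^4)$. From $\dot E=bX-f[G]E+\Phi$ we obtain $\Delta E=\frac{t^4}{768}U^{\circ3}+O(t^5)$. Thus

$$D_{12}=\frac{t^4}{768}\sum_nU_{1n}U_{2n}(U_{1n}^2+U_{2n}^2)+O(t^5).$$

For the rows $(1,2,2,0,\dots)/3$ and $(2,1,-2,0,\dots)/3$, the sum is $-4/27$. These rows occur in both components of $\mathbb O(K)$. The sum is analytic in $U$, so it vanishes only on a null set. ∎

## Appendix C. Proof of theorem 3

We truncate $\Phi$ and $\Psi$, prove that the truncated solution is a Lipschitz function of $U$, and use concentration to show that the truncation never acts. Combining Lipschitz dependence on the disorder with concentration is familiar from spin-glass dynamics [18]. Here the Lipschitz constant must stay bounded over a time that grows with $K$.

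We use Schur's inequality $\|A\circ A'\|\le\|A\|\|A'\|$ [19], the bound $\|A\circ A'\|_F\le\|A\|\|A'\|_F$, and the same bounds for ordinary products. Consider an expression built from these products, transposes, inverses, and the series $h[G]$ and $h'[G]$ with $\|G\|$ bounded away from 1. It is bounded in operator norm and locally Lipschitz in both norms. The constants depend only on operator norm bounds for its ingredients, and not on $K$. By (6) this applies to $\mathcal M$.

**Lemma C.1.** *Along the reference solution (B.3), $w\to\infty$ and $w^4\|P\|$ is bounded by an absolute constant.*

*Proof.* The first claim is lemma B.1(i). We have $\|P\|=|\boldsymbol p|$ for $\boldsymbol p=(b,0)-w\boldsymbol u$. Since $\ell$ decreases and $f(q)\ge q$, the product $w|\boldsymbol u|$ is bounded. Thus

$$\dot w=\boldsymbol u\cdot\boldsymbol p-h(q)w=O(w^{-1}),\qquad \dot{\boldsymbol p}=-w^2(1-q)(I-\boldsymbol u\boldsymbol u^T)^2\boldsymbol p+O(w^{-2}).$$

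For large $t$ this gives $\frac d{dt}(w^4|\boldsymbol p|)\le-w^2(\frac12w^4|\boldsymbol p|-C)$. ∎

Put $C_1=2+\sup_tw^4\|P\|$. We shall choose absolute constants $t_0$ (large) and $c_0$ (small), and afterwards $\kappa\ge1$ (large). The width is always taken large in terms of these. Constants $C,c$ in the estimates do not depend on $K$, $U$ or $\kappa$. Set

$$\nu^2=\frac{\kappa\log K}K,\qquad\gamma=\kappa\nu^2,\qquad d_0=w(t_0)^2,\qquad d(t)=\Big(d_0^3+\frac{(t-t_0)_+}4\Big)^{1/3},$$

$$\Omega=d^{-1/2}E,\qquad \hat X=d^{1/2}X,\qquad S=\Omega\Omega^T-I,\qquad\rho=d^{-1}+\gamma d .$$

Let $\mathcal I$ be the time interval on which $d\le c_0/\gamma$.

Let $\mathrm{cl}$ clip each entry to $[-\nu,\nu]$. Let $\mathrm{pr}$ be the nearest-point projection, in Frobenius norm, onto the convex set $\{A:\|A\|\le\gamma\}$. Both maps are 1-Lipschitz in Frobenius norm. Define

$$\varphi=d^{3/2}h[bd^{-1/2}\,\mathrm{cl}\,\hat X],\qquad \psi=bd\,(\mathrm{cl}\,\Omega)\circ h'[bd^{-1/2}\,\mathrm{cl}\,\hat X].$$

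Since $h(x)=x^3/6+\cdots$, these are $C\nu^2$-Lipschitz functions of $(\Omega,\hat X)$ in Frobenius norm. The *truncated system* is (5) with

$$\Phi=d^{-3/2}\,\mathrm{pr}\,\varphi,\qquad\Psi=d^{-1/2}\,\mathrm{pr}\,\psi .$$

It agrees with (5) wherever neither truncation acts.

**Lemma C.2.** *For suitable $t_0,c_0$ and every $U\in\mathbb O(K)$, the truncated solution exists on $\mathcal I$ and has the following properties.*

*(i) On any fixed interval $[0,t_1]$, it is within $C(t_1)\gamma$ of (B.3) in operator norm, for large $K$.*

*(ii) For $t\ge t_0$ in $\mathcal I$, $\|S\|\le C\rho$ and $\|P\|\le Cd^{-2}$.*

*(iii) For every $t\in\mathcal I$, the map $U\mapsto(\Omega,\hat X)$ is locally $C$-Lipschitz in Frobenius norm.*

*Proof.* **Bounded times.** On $[0,t_1]$ the reference solution is bounded, with $\|G\|$ bounded away from 1. The truncated forcing has operator norm at most $\gamma$. Gronwall's inequality in operator norm proves (i). In Frobenius norm it proves Lipschitz dependence of $(E,Y)$ on $U$ up to time $t_0$.

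**Rescaled equations.** For $t\ge t_0$, a prime on a time-dependent quantity denotes differentiation in $\sigma=\log d$, so that $d/d\sigma=12d^3\,d/dt$. Put

$$W=(I+S)^{-1},\qquad H=(I+S)\circ W\circ W,\qquad \Pi=d^2P,$$
$$\Theta=\Pi-\tfrac{b^5}2\,\Omega^{-1}H\Omega^{-T}B .$$

We use $(\Omega,\Theta)$ as coordinates on the region $\|S\|\le s_0$, $\|\Theta\|\le C_1+1$, where $s_0\le\frac12$ is a small absolute constant. By (i), at time $t_0$ we have $\|S\|\le d_0^{-1}$ and $\|\Theta\|\le C_1$.

Write $\mathcal O(a)$ for a matrix function on this region whose operator norm and local Frobenius Lipschitz constant are both at most $Ca$. The constants in the following differential equations and inequalities do not depend on $t_0$ or $c_0$. Note that $\rho\le d_0^{-1}+c_0$ is as small as we wish.

From $Y=d^{-1/2}\Omega^{-T}(bB-d^{-2}\Pi)$ we get $G=d^{-1}(b^2W+\mathcal O(d^{-2}))$. Also $d^{5/2}\Phi$ and $d^{3/2}\Psi$ are $\mathcal O(\gamma d)$. Substitution in (5) and (6) gives

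$$\dot E=d^{-5/2}\big\{b\,\Omega^{-T}B\Pi^T-\tfrac1{48}W^{\circ3}\Omega+\mathcal O(\rho)\big\},\qquad \dot Y=d^{-3/2}\{\Omega\Theta+\mathcal O(\rho)\}.\tag{C.1}$$

Now use $\Omega'=-\frac12\Omega+12d^{5/2}\dot E$ and $\Pi'=2\Pi-12d^5(\dot E^TY+E^T\dot Y)$. Since $\Omega^{-T}=W\Omega$ and $(\Pi-\Theta)'=\mathcal O(1)$, we find

$$\begin{aligned}
\Omega'&=\mathcal A(S)\Omega+12b\,\Omega^{-T}B\Theta^T+\mathcal O(\rho),\\
\Theta'&=-12d^4\{\Omega^T\Omega\,\Theta+\mathcal O(\rho)\},
\end{aligned}\tag{C.2}$$

where $\mathcal A(S)=-\frac12I+\frac34WHW-\frac14W^{\circ3}$. To first order in $S$, we have $WHW=I-2S-I\circ S$ and $W^{\circ3}=I-3I\circ S$. The constant and diagonal terms cancel, leaving

$$\mathcal A(S)=-\tfrac32S+\mathcal A_2(S).\tag{C.3}$$

Every term in the series $\mathcal A_2$ contains at least two factors $S$. Its norm is $O(\|S\|^2)$ and its local Frobenius Lipschitz constant is $O(\|S\|)$.

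**Operator norm bounds.** Derivatives of norms are upper right derivatives. Since $\Omega^T\Omega\succeq\frac12I$, (C.2) and (C.3) give, for $s_0$ small,

$$\|\Theta\|'\le-6d^4(\|\Theta\|-C\rho),\qquad \|S\|'\le-2\|S\|+C(\|\Theta\|+\rho).$$

Let $\sigma_0=\log d_0$ and $\omega=\exp(-6d_0^4(\sigma-\sigma_0))$. Because $|\rho'|\le\rho$, the function $C_1\omega+2C\rho$ is a supersolution of the first inequality. For the second we use

$$\int_{\sigma_0}^\sigma e^{-2(\sigma-s)}\rho(s)\,ds\le\rho(\sigma),\qquad \int_{\sigma_0}^\sigma e^{-2(\sigma-s)}\omega(s)\,ds\le d^{-1}.$$

It follows that

$$\|\Theta\|\le C_1\omega+C\rho,\qquad\|S\|\le C\rho.\tag{C.4}$$

For $d_0^{-1}+c_0$ small, the solution stays strictly inside the region throughout $\mathcal I$. This proves existence and (ii).

**Lipschitz bound.** Take two initial matrices so close that their solutions stay within $\min_{\mathcal I}\rho$ of each other in the coordinates $(\Omega,\Theta)$. Then (C.4), with a larger constant, holds on the segment between the solutions. Let $a_1$ and $a_2$ be the Frobenius norms of their differences in $\Omega$ and $\Theta$.

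The derivative of $\Omega\mapsto-S\Omega$ in a direction $\Delta$ has Frobenius inner product with $\Delta$ equal to

$$-\tfrac12\|\Delta\Omega^T+\Omega\Delta^T\|_F^2-\operatorname{tr}(\Delta^TS\Delta)\le\|S\|\,\|\Delta\|_F^2 .$$

Together with (C.2)–(C.4), and for $\rho$ small, this yields

$$a_1'\le C(\rho+\omega)a_1+Ca_2,\qquad a_2'\le-3d^4a_2+Cd^4(\rho+\omega)a_1.\tag{C.5}$$

Hence $a=a_1+Cd^{-4}a_2$ satisfies $a'\le\tilde C(\rho+\omega)a$. Over the whole interval,

$$\int(\rho+\omega)\,d\sigma\le d_0^{-1}+c_0+d_0^{-4}\le1 .$$

So $a_1$ is at most a constant times the difference at time $t_0$. The second inequality in (C.5) then gives $a_2\le\max\{a_2(\sigma_0),C\sup a_1\}$. Since $\hat X$ is an $\mathcal O(1)$ function of $(\Omega,\Theta)$, (iii) follows. ∎

**Lemma C.3.** *For $\kappa$ large, with probability at least $1-1/K$ neither truncation acts at any time in $\mathcal I$.*

*Proof.* Condition on the component of $\mathbb O(K)$ that contains $U$. We use the following concentration inequality [20, chapter 5]. For $K\ge3$, a real function that is $L$-Lipschitz for the geodesic distance of the Frobenius metric differs from its Haar mean by more than $r$ with probability at most $2\exp(-cKr^2/L^2)$. A uniform local Lipschitz bound gives the geodesic one.

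Let $\Sigma$ be a diagonal sign matrix of determinant one. Replacing $U$ by $U\Sigma$ multiplies each of $\Omega,\hat X,\varphi,\psi$ on the right by $\Sigma$, because both truncations commute with this operation. All four matrices therefore have mean zero.

Fix $t\in\mathcal I$. By lemma C.2(iii), a given entry of $\Omega$ or $\hat X$ exceeds $\nu/2$ in modulus with probability at most $2K^{-c\kappa}$.

For unit vectors $\boldsymbol a,\boldsymbol z$, the function $\boldsymbol a^T\varphi\boldsymbol z$ is $C\nu^2$-Lipschitz in $U$. The unit sphere has a $\frac14$-net of at most $9^K$ points, and $\|\varphi\|$ is at most twice the maximum of $|\boldsymbol a^T\varphi\boldsymbol z|$ over this net. Thus

$$\Pr(\|\varphi\|>\gamma/2)\le2\cdot81^Ke^{-c\kappa^2K},$$

and likewise for $\psi$.

For large $K$, $\mathcal I$ has length at most $K^3$. By (C.1) and the bounded-time estimates, the four matrices are $CK$-Lipschitz in $t$ in Frobenius norm. Take a grid of spacing $K^{-3}$. For $\kappa$ large, a union bound gives all the preceding estimates on the grid with probability at least $1-1/K$. Between grid points the matrices change by at most $CK^{-2}\le\frac12\min(\nu,\gamma)$. ∎

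*Proof of theorem 3.* On the event of lemma C.3, the truncated solution is the true solution on $\mathcal I$. For $t\ge t_0$, lemma C.2(ii) gives, in operator norm,

$$D=d\,(I+O(\rho)),\qquad G=\frac{I+O(\rho)}{2d},\qquad Q=(I-\Gamma)^{-1/2}G(I-\Gamma)^{-1/2}=\frac{I+O(\rho)}{2d}.$$

The first three terms on the right of (4) are, in order, $O(Kd^{-4})$, $K(1+O(\rho))/(96d^2)$ and $O(K\gamma/d)$. Since $h(b^2)/\pi=\varepsilon_*$,

$$\frac{\varepsilon_g}K=\varepsilon_*+\frac{1+O(\rho)}{48\pi d^2}.$$

We have $d/\lambda\to1$ as $\tau\to\infty$, independently of $K$. Given $\epsilon$, take $\tau_0$ large and $c$ small. Then the times $\tau_0\le\tau\le c(K/\log K)^3$ lie in $\mathcal I$, and both $\rho$ and $|d/\lambda-1|$ are as small as required. This proves (b), and the bound on condition numbers for these times.

On $[0,\tau_0]$, the reference matrices $Q$ and $D$ are multiples of $I$ that are bounded away from zero. Lemma C.2(i) then gives the bound on condition numbers for large $K$.

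Finally, $dG_{ii}$ is bounded below by an absolute constant on $\mathcal I$. Hence $|R_{in}|/\sqrt{Q_{ii}}=|\hat X_{in}|/\sqrt{dG_{ii}}\le C\nu$, which completes (a). ∎
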